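# Exact Graph Structure Estimation with Non-Concave Degree Priors in Almost Quadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang and Jebara showed that the most likely subgraph under edge weights and log-concave degree priors is found by one b-matching. We extend this result in two steps. First, we determine exactly which priors a single b-matching can encode. Second, we treat priors whose logarithm falls below its concave envelope at isolated degrees. If t nodes carry such priors and their supports have bounded width, a randomized algorithm finds the exact optimum with $t^{1+o(1)}$ b-matchings, in total time $mt^{1+o(1)}$ on a graph with m edges, up to logarithmic factors. For weighted general factors, a special case, the best published reduction uses a quadratic number of b-matchings. For every fixed prior that a single b-matching cannot encode, a truly subquadratic running time would give a truly subquadratic algorithm for the shortest directed cycle.

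## 1 Introduction

Many problems in network analysis ask which of a set of candidate edges are really present. The evidence often consists of a score for each edge and a prior on the number of neighbors of each node. Huang and Jebara [9] proved that *maximum a posteriori* (MAP) estimation in this model is a maximum weight b-matching when the priors are log-concave, and they left other priors open. Concavity already fails for a node that is either unused or joins two or three links, as in the terminal backup problem [1].

The closest work concerns *general factors*, in which each node has a list of allowed degrees. Feasibility is polynomial when no list skips two consecutive values [5] and NP-hard in general [12]. Dudycz and Paluch [6] solved the weighted problem by local search, and Kobayashi [10] simplified their analysis. Shao and Živný [17] gave an $O(n^6)$ algorithm for subcubic graphs on n nodes. Most recently, Shao and Xu [16] gave a strongly polynomial reduction to $O(n^2)$ b-matchings. In another direction, the problem is submodular when all priors are log-convex [14].

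The reduction of [16] makes O(n) moves and tries O(n) candidates for each. This article shows how to find and apply many moves together. For lists of bounded width, the number of b-matchings drops to $n^{1+o(1)}$, up to logarithmic factors in the weights, and the time on graphs of bounded degree becomes $n^{2+o(1)}$. Skipped degrees may carry arbitrary penalties instead of being forbidden. We also give evidence that the exponent 2 is optimal. Unlike [16], our algorithm is randomized and weakly polynomial, and its cost grows with the width of the lists.

### 1.1 Outline

Section 2 gives the encoding by one b-matching (Theorem 1) and then develops the main algorithm (Theorem 2). Section 3 proves the conditional lower bound, and Section 4 states what remains open. Appendix A proves an exchange lemma.

## 2 MAP Edge Estimation

Let $\mathcal G=(\mathcal V,\mathcal E)$ have n nodes, m edges and no isolated nodes. Node i has $N_i$ neighbors and a potential $\psi_i:\{0,\dots,N_i\}\to\mathbb R\cup\{-\infty\}$. We maximize the log-posterior

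$$S(\hat{\mathcal E})=\sum_{(i,j)\in\hat{\mathcal E}}W_{ij}+\sum_i\psi_i(\deg(i,\hat{\mathcal E})),\qquad \hat{\mathcal E}\subseteq\mathcal E. \tag{1}$$

The *support* of a potential is the nonempty set on which it is finite. Its *range* $[l,r]$ is the smallest interval containing the support. As in [9], a b-matching prescribes the degrees of some nodes and leaves the others unconstrained.

We use the standard decomposition into trails. Given edge sets A and B, pair as many edges of $A\setminus B$ with edges of $B\setminus A$ as possible at each node. This cuts $A\triangle B$ into alternating trails, with $|\deg(i,A)-\deg(i,B)|$ trail ends at node i. Switching some trails in both sets preserves their total edge weight. It moves each degree toward its value in the other set, by one for each switched end.

### 2.1 Encoding as a single b-matching

Call ψ *two-step concave* if

$$\psi(a)+\psi(b)\le\psi(a+2)+\psi(b-2)\quad\text{whenever } b-a\ge3. \tag{2}$$

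Its support is then an interval or a progression of difference two, and the increments $\psi(j)-\psi(j-2)$ are non-increasing on the support. A concave potential satisfies (2), and still does after a constant is added on one parity class or that class is forbidden.

We modify the construction of [9] by linking its dummy nodes in a chain. Require node i to have degree r, and join it by edges of weight zero to dummy nodes $d_{l+1},\dots,d_r$, each of required degree one. Whenever $j-2$ and $j$ lie in the support, add a *rung* $(d_{j-1},d_j)$ of weight $\psi(j)-\psi(j-2)$. If $l+1$ lies in the support, add a *tail* of weight $\psi(l+1)-\psi(l)$ from $d_{l+1}$ to an unconstrained leaf.

More generally, a *gadget* is a weighted graph with interval degree constraints and some dangling edges. It *encodes* ψ if, for every set X of dangling edges, the best weight of a solution using exactly X is $\psi(|X|)$ plus a fixed constant.

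**Theorem 1.** *A potential is encoded by some gadget if and only if it is two-step concave. If all potentials are two-step concave, one b-matching with O(m) edges maximizes (1).*

*Proof.* Suppose node i selects k original edges. Then $l\le k\le r$, and $k-l$ dummy nodes must be covered by rungs and the tail. Let $e=(k-l)\bmod 2$. The tail is used exactly when $e=1$. The s-th selected rung from the bottom has upper index at least $l+e+2s$. Rung weights are non-increasing, so it is best to use exactly these indices. The weight then telescopes to $\psi(k)-\psi(l)$.

Conversely, take optimal gadget solutions for nested sets of a and b dangling edges, where $b-a\ge3$. Each extra dangling edge ends a trail. Either one trail joins two of them, or two trails each have exactly one such end. Switching gives valid solutions with $a+2$ and $b-2$ dangling edges, which proves (2). □

For potentials with values in $\{0,-\infty\}$, this recovers the characterization in [17].

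### 2.2 Dents and short moves

A *dent* of ψ is a point of its range at which ψ lies strictly below its concave envelope φ. The dents are *isolated* if no two are consecutive. Two-step concave potentials have isolated dents, as (2) shows when a and b are successive points where $\psi=\varphi$.

We will often alter potentials, so we allow any *presentation* $\psi=\varphi-p$ of the following form. The function φ is concave on an interval and $-\infty$ elsewhere. The penalty p takes values in $[0,\infty]$ and vanishes outside a *dent set* D that has no two consecutive elements. Define

$$\rho(a,b)=|a-b|-2\,\bigl|\{k\in D: k\text{ is strictly between }a\text{ and }b\}\bigr|.$$

This counts the unit steps in a walk from a to b that jumps over the dents between them. Thus ρ is nonnegative and has the parity of $a-b$. For $a\ne b$, it is at least the number of dents among a and b.

The classes of the relation $\rho=0$ are called *cells*. A cell is a single dent or a maximal progression $a,a+2,\dots,b$ whose skipped points are dents. These notions adapt the parity intervals and the distance of [6, 10].

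**Lemma 1.** *Fix a presentation of each potential. If a subgraph with degrees x has finite score and is not optimal, then some subgraph of higher score has degrees z with $\sum_i\rho_i(x_i,z_i)\le2$.*

The proof, which follows an induction of Shao and Xu [16], is in Appendix A.

### 2.3 Profitable pairs

For the rest of Section 2, all potentials have isolated dents, and all finite input values are integers of absolute value at most M. A node is *tracked* if its potential is not two-step concave. Let t be the number of tracked nodes, and let Δ be the largest width $r_i-l_i$ among them. We assume $t\ge2$, since a single tracked node is handled by trying each degree.

Let Y be a subgraph of finite score with degrees y, and let $C_i$ be the cell of $y_i$. A tracked node is *locked* if it is confined to $C_i$, *pinned* if its degree is prescribed, and *free* if it is unrestricted. A subgraph *displaces* a tracked node i if its degree there lies outside $C_i$.

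Tracked nodes are locked unless we say otherwise. Locked and pinned nodes have two-step concave potentials, so Theorem 1 applies to them. We assume that Y is optimal when all tracked nodes are locked.

Let $\ell_i(k)$ be 0 on $C_i$, 1 on the dents enclosed by $C_i$, and the distance from k to $C_i$ elsewhere. Then $1\le\ell_i\le\Delta$ outside $C_i$. A nonnegative multiple of $\ell_i$ can be subtracted from $\psi_i$ without changing its dent set: the distance term goes into $\varphi_i$ and the rest into $p_i$.

For a threshold $\tau>0$, the *profit* of a subgraph X with degrees x is

$$S(X)-S(Y)-\tau\sum_{i\text{ tracked}}\ell_i(x_i).$$

Call X *positive* if its profit is positive. A node is *solo* if some positive subgraph displaces it and no other node. The graph $P_\tau$ on the tracked nodes joins two non-solo nodes if some positive subgraph displaces exactly those two. Lemma 1 gives the following fact, which we use repeatedly.

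(∗) *If the free nodes include no solo node and span no edge of $P_\tau$, then no subgraph is positive.*

Let $\nu_\tau$ be the number of solo nodes plus the matching number of $P_\tau$. Let Γ be the optimal score minus $S(Y)$.

**Lemma 2.** *We have $\sum_\tau\tau\nu_\tau\ge\Gamma/(16\Delta^2)$, where τ ranges over the powers of two in $[1/(8\Delta),\Gamma]$.*

*Proof.* For a set Q of one or two tracked nodes, let $g(Q)$ be the largest gain in S of a subgraph displacing exactly Q. Greedily choose disjoint sets with $g(Q)>0$, in decreasing order of g. Put $c_i=g(Q)$ if i lies in a chosen set Q, and $c_i=0$ otherwise.

Under the objective $S-\sum c_i\ell_i$, no subgraph displacing at most two nodes beats Y. So Y is optimal for this objective by Lemma 1. Hence $\Gamma\le\Delta\sum c_i\le2\Delta\sum g(Q)$, summed over the chosen sets.

Assign each chosen set to the power of two τ with $g(Q)/(8\Delta)<\tau\le g(Q)/(4\Delta)$. Its best subgraph is positive at that threshold, so Q contains a solo node or is an edge of $P_\tau$. At most $\nu_\tau$ sets are therefore assigned to τ, and each has $g(Q)<8\Delta\tau$. □

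The next lemma shows that the moves in an induced matching can all be made at once. For an edge uv of $P_\tau$, consider the subgraphs displacing exactly u and v that maximize the ratio of their gain in S to $\ell_u+\ell_v$. Choose one whose degrees at u and v are nearest to $(y_u,y_v)$ in the 1-norm. These two degrees are the *target* of uv. It is found with $O(\Delta^2)$ b-matchings.

**Lemma 3.** *Pinning the pairs of an induced matching of size k in $P_\tau$ to their targets gives a b-matching whose optimal subgraph has score at least $S(Y)+k\tau$.*

*Proof.* Let pair j have best ratio $\kappa_j>\tau$. Allow each matched node i only its cell and the degrees between $y_i$ and its target. This shortens its range and makes some dents infinitely deep, so Lemma 1 still applies. Subtract $\kappa_j\ell_i$ at both nodes of pair j.

Consider subgraphs displacing one or two nodes. The best one that reaches the target of pair j ties with Y. All that reach no target are strictly worse than Y. This follows from the choice of targets, from $\kappa_j>\tau$, and from the matching being induced.

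Perturb the edge weights slightly and generically, and adjust each $\kappa_j$ to restore its tie. There is now a unique best subgraph $Y'$ displacing no node. For each j, a unique subgraph $A_j$ displaces exactly pair j and ties with $Y'$. All other subgraphs displacing at most two nodes are worse. By Lemma 1, $Y'$ is optimal. Let J be the set of optimal subgraphs.

Apply Lemma 1 with $\kappa_j$ slightly lowered and the other pairs locked. It shows that $A_j$ is within total distance two of $Y'$. So $A_j$ changes the degree parity at both nodes of pair j and at no other tracked node.

Identify subgraphs with incidence vectors and put $\alpha_j=A_j-Y'$. Every $X\in J$ has $X-Y'$ in the cone generated by the $\alpha_j$. Otherwise Farkas' lemma gives c with $c\cdot(X-Y')>0$ and all $c\cdot\alpha_j\le0$. Adding a small multiple of c to W would then contradict Lemma 1 at $Y'$. The same argument applies when only some of the pairs are unlocked.

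Suppose the supports of $\alpha_i$ and $\alpha_j$ meet, and unlock only these two pairs. In a combination that gives a subgraph, a shared edge forces the two coefficients to sum to 0 or 1. An unshared edge forces one coefficient to be 0 or 1. So the only optima are $Y'$, $A_i$ and $A_j$. Add a small c with $c\cdot\alpha_i>c\cdot\alpha_j>0$. The only improvement on $A_j$ is now $A_i$, which differs from it in four parities. This contradicts Lemma 1.

The supports are thus disjoint, and every member of J has the form $Y'+\sum_{i\in I}\alpha_i$. Take a maximal such I, and suppose $j\notin I$. Add a small multiple of a vector c with $c\cdot\alpha_j=k+1$, with $c\cdot\alpha_i=1$ for $i\in I$, and with $c\cdot\alpha_i=0$ otherwise. Now $\{j\}$ beats I. Lemma 1 gives an improvement in J that changes at most two parities, hence just one index. It can only add j, contrary to maximality.

So $Y'+\sum_j\alpha_j\in J$, and its gain before the subtraction of the $\kappa_j\ell_i$ is at least $k\tau$. It remains to see that this subgraph reaches the targets, that is, that $\alpha_i$ leaves the degree of a node u of another pair j unchanged.

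For this, run the argument above on the graph in which the concave part of each matched node's potential is carried by the dummy edges of [9], one edge per unit of degree. Perturb these edges too, so that their weights are strictly ordered. Lemma 1 remains valid for arbitrary dummy weights, since optimizing over the dummy edges always gives a concave function. Every optimal subgraph uses them in sorted order. If $\alpha_i$ and $\alpha_j$ moved the degree of u in the same direction, they would share a dummy edge. If they moved it in opposite directions, the full sum would use the dummy edges out of order and could not lie in J. So the targets are reached.

Finally, let the perturbation tend to zero. □

### 2.4 Listing isolated pairs

We cannot afford to test all pairs. For a set U of tracked nodes, call an edge of $P_\tau[U]$ *isolated* if its ends have no other neighbors in U.

**Lemma 4.** *With an expected $O(\Delta^2|U|\log t)$ b-matchings, one can list a set of edges of $P_\tau[U]$ that contains every isolated edge.*

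*Proof.* Absorb the terms $\tau\ell_i$ into $\varphi_i$ and $p_i$. For $i\in U$, compute the best profit $G_i(k)$ when i is pinned to k and $p_i$ is ignored. These values identify the solo nodes, which we discard. Put

$$\lambda_i=\max\{G_i(k):k\equiv y_i \pmod 2\},$$

and call i *charged* if $\lambda_i>0$. We will propose at most one partner for each node, and verify each proposal with $O(\Delta^2)$ b-matchings.

*Edges with an uncharged end.* Let u be uncharged. Then $y_u$ is not a dent, because $G_u(y_u)=p_u(y_u)$. Write $C_u=\{a,a+2,\dots,b\}$, and let $O_u$ consist of the other points of $[a-1,b+1]$ in the range of u.

An *option* ω pins one node of U to a degree in its support. For an option at a node other than u, let $h(\omega,u)$ be the best profit when ω is imposed, u lies in $O_u$, and $p_u$ is ignored. We claim that if uv is isolated, then $\max_\omega h(\omega,u)$ is positive and is attained only by options at v.

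Free u and v, and temporarily remove the dents of u outside $[a,b]$, together with their penalties. Lemma 1 at Y gives a positive subgraph Z whose degree k at u lies in $[a-2,b+2]$. At either endpoint we would have $\rho_u=2$, so v would stay in its cell and u would be charged. If $k\in C_u$, then v would be solo. Hence $k\in O_u$, and Z is positive under the true penalties. In particular the maximum is positive.

Now take any third node $w\in U$, and free v and w. Let $\mu>0$ be the best profit with u in $O_u$ and $p_u$ ignored. Confine u to $C_u\cup O_u$, with dent set $O_u$. Charge the true penalty at k and the penalty μ elsewhere on $O_u$. Every positive subgraph then has degree k at u, by (∗) for $\{v,w\}$. It also displaces v, by (∗) for $\{u,w\}$.

Let X attain μ. If X has degree k at u, it is at least as good as Z, so it displaces v. Otherwise X has profit zero, and Lemma 1 gives a positive subgraph within total distance two of X. Node u accounts for all of that distance, so v lies in the same cell in both. Again X displaces v. Thus every option at w has $h(\omega,u)<\mu$.

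Finally, charge $\mu-\varepsilon$ on all of $O_u$, for small ε. Lemma 1 at Y gives a subgraph attaining μ that displaces at most two nodes. These must be u and v, so an option at v attains μ. The claim follows.

To find all the maximizers together, process the options in random order. Keep for each uncharged u the best value $h_u$ seen so far, initially zero. For the current option ω, give every uncharged node u that ω does not pin the potential $\varphi_u$ on $C_u$ and $\varphi_u-h_u$ on $O_u$. This potential is two-step concave.

The tail of its chain records the parity of the degree of u. Redirect all these tails to one new node of required degree one. If a tail is used on $C_u$ rather than on $O_u$, reverse its meaning by inserting a node of required degree one. Exactly one u now lies in $O_u$, so one b-matching maximizes $h(\omega,u)-h_u$ over u. While this maximum is positive, update the corresponding $h_u$ and repeat.

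Each update is a record in a random ordering, so each node has $O(\log(t\Delta))$ expected updates. At the end, propose for u the node of its best option.

*Edges with two charged ends.* For a charged node i, let $q_i$ equal $\lambda_i$ on the parity class of $y_i$ and zero on the other class. Let V be a set of charged nodes that is independent in $P_\tau$, and let $v\in U\setminus V$. We claim that v has a neighbor in V exactly when some subgraph is positive with $V\cup\{v\}$ free and $p_i$ replaced by $q_i$ on V. This test takes at most $\Delta+1$ b-matchings.

Put $\bar q_i=\min(p_i,q_i)$. We first show that if the free nodes form an independent subset of U containing V, then the optimum stays zero when $\bar q_i$ is used on V.

Start by lowering the penalties only on the parity class of each $y_i$. Values on the cells do not change, since $\lambda_i\ge p_i(y_i)$. A subgraph within total distance two of Y that uses a lowered penalty at i has $\rho_i=2$. Its profit is then at most $G_i(k)-\lambda_i\le0$, where k is its degree at i. So the optimum is still zero, by (∗) and Lemma 1.

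Next remove the penalties on the opposite class, for one node j at a time. Let K be the set of degrees of j at which some subgraph is positive when the penalty of j is ignored. The set K consists of dents, and it contains a point of the parity of $y_j$.

Take successive elements $k<k'$ of K. Confine j to $[k,k']$ with no dents, and add a linear term that makes degree $k'$ barely better than degree k. All degrees between them are worse than both, so Lemma 1 gives $k'-k\le2$. Dents are not consecutive, so $k'-k=2$. Hence K avoids the opposite class, and the removal keeps the optimum at zero.

If v has no neighbor in V, the test is therefore negative, because $q_i\ge\bar q_i$.

For the converse, use $\bar q_i$ on V, with the whole parity class of $y_i$ as dent set. Call a degree *deep* if $\bar q_i=\lambda_i$ there. With v locked, we construct a subgraph X of profit zero in which all nodes of V are deep.

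Start from Y, where all nodes of V are at dents. Suppose j is not yet deep. The subgraph defining $\lambda_j$ has j deep and has profit zero. Lower the deep penalties of j slightly and apply Lemma 1. This gives a subgraph of original profit zero in which j is deep. Since $\rho_j=2$, no other node of V changes its degree. Repeating this step gives X.

If v has a neighbor in V, then X is not optimal once v is freed. The improvement given by Lemma 1 must displace v. So each node of V has $\rho_i\le1$, and it either keeps its deep degree or changes parity. In both cases $\bar q_i=q_i$ at its degree, and the test is positive. This proves the claim.

Use the test to build greedily a maximal independent set V of charged nodes. An isolated edge with two charged ends has exactly one end in V. Number the nodes of V. For each bit position, test every charged node outside V against the nodes of V that have that bit set. For an end of an isolated edge, the answers spell the number of its partner. □

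### 2.5 Sampling an induced matching

We now combine Lemma 4 with degree peeling, a technique familiar from sublinear algorithms [15].

**Lemma 5.** *Let ν be the matching number of $P_\tau$. With an expected $O(\Delta^2t^{o(1)})$ b-matchings, one can output a random matching and its targets. Its size, counted as zero unless the matching is induced, has expectation at least $\nu/t^{1+o(1)}$.*

*Proof.* Put $\Lambda=\lceil\log_2t\rceil$ and $H=1024\Lambda^2$. Let L be the least power of two that is at least $\max(2^{\sqrt\Lambda},H^2)$, so that $L=t^{o(1)}$. A sample at rate π keeps each node independently with probability π.

Suppose a graph of maximum degree at most d is sampled at rate $1/(4d)$. Each edge survives with probability $1/(16d^2)$, and it survives as an isolated edge with probability at least $1/(32d^2)$. So a node of degree s lies in an edge listed by Lemma 4 with probability between $s/(32d^2)$ and $s/(16d^2)$.

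We *process* a set U as follows. Let d run down through the powers of two from $2^{\lceil\log_2|U|\rceil}$ to $2L$. At each level, run Lemma 4 on $R=\Theta(d\log t)$ samples of the remaining nodes at rate $1/(4d)$. Delete the nodes listed in at least $R/(128d)$ samples.

By Chernoff bounds, with high probability this deletes all nodes of degree at least $d/2$ and none of degree at most $d/16$. The maximum degree is thus at most d on entering level d, and at most L at the end. Then $O(L^2\log t)$ samples at rate $1/(4L)$ reveal all remaining edges. Greedily select an induced matching containing at least a $1/(2L^2)$ fraction of them.

With suitable constants, all these steps succeed with probability at least 1/2. The expected cost, including targets, is $O(\Delta^2|U|t^{o(1)})$ b-matchings.

Let $\nu_U$ be the matching number of $P_\tau[U]$. In a successful run, either at least $\nu_U/2$ edges remain, or some level d deletes at least $\nu_U/(2\Lambda)$ nodes. In the second case, $P_\tau[U]$ has a subgraph of maximum degree at most d with at least $\nu_Ud/(64\Lambda)$ edges. A sample of U at rate $1/(4d)$ then has expected matching number at least $\nu_U/(2048\Lambda d)$. If no level has this property, the expected output is at least $\nu_U/(8L^2)$.

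Now let U be a sample of all tracked nodes at rate π. Let $I(\pi)$ be the expected output size, counted as in the lemma, and put $\delta(\pi)=\mathbb E[\nu_U]/\pi$. Averaging the two alternatives gives

$$\delta(\pi)\le 8L^2\,\frac{I(\pi)}{\pi}+512\Lambda\sum_d\delta\!\left(\frac{\pi}{4d}\right),$$

where the sum has at most Λ terms, each with $d\ge2L$. So either $I(\pi)/\pi\ge\delta(\pi)/(16L^2)$, or $\delta(\pi')\ge\delta(\pi)/H$ for some $\pi'=\pi/(4d)\le\pi/L$.

We may assume $\delta(1)=\nu\ge1$. Start from $\pi=1$ and follow the second alternative until the first holds. Counting edges gives $\delta(\pi)\le\pi t^2$. After s steps, therefore,

$$L^{-s/2}\le H^{-s}\le\delta(\pi)\le\pi t^2\le L^{-s}t^2.$$

It follows that $s\le4\sqrt\Lambda$ and $\pi\ge t^{-4}$. Since $H^{4\sqrt\Lambda}=t^{o(1)}$, some power of two $\pi\in[t^{-4},1]$ has $I(\pi)/\pi\ge\nu/t^{o(1)}$.

The final procedure chooses π uniformly among these powers of two. It forms U from one uniformly random tracked node and a sample of the others at rate π. It processes U with probability $1/|U|$, and otherwise outputs nothing.

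The expected cost is $O(\Delta^2t^{o(1)})$. Each nonempty set is processed with $1/(\pi t)$ times its probability as a sample at rate π. The expected output for a given π is therefore $I(\pi)/(\pi t)$, which proves the lemma. □

### 2.6 The algorithm

First solve the b-matching in which each tracked potential is replaced by its concave envelope. If it is infeasible, so is the original problem. Otherwise call its solution Y. Wherever Y meets an infinitely deep dent, change that value of $\psi_i$ to $-2(m+n)M-1$. An optimum of the modified problem uses such a value only if the original problem is infeasible. The initial gap is at most a known number $\Gamma_0=O(m^2M)$.

Then repeat the following round.

1. Reoptimize Y with all tracked nodes locked.
2. Choose τ uniformly among the powers of two in $[1/(8\Delta),\Gamma_0]$.
3. Find the best subgraph with one uniformly random tracked node free.
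4. Run Lemma 5, pin the returned pairs to their targets, and solve the b-matching.
5. Replace Y by the best of Y and the subgraphs from steps 3 and 4.

**Theorem 2.** *Suppose all potentials have isolated dents and all finite input values are integers of absolute value at most M. Suppose $t\ge1$ potentials are not two-step concave, and that their ranges have width at most Δ. With probability at least $1-1/m$, a randomized algorithm returns an exact MAP subgraph or correctly reports infeasibility. It solves an expected*

$$O\bigl(\Delta^4\,t^{1+o(1)}\log^2(mM)\bigr)$$

*b-matchings, each with O(m) edges. It can be implemented with an expected $O(\Delta^5\,m\,t^{1+o(1)}\log^{O(1)}(mM))$ arithmetic operations.*

*Proof.* Let Γ be the gap after step 1. Step 3 gains at least τ whenever it picks a solo node. Together with Lemmas 3 and 5, this shows that the expected gain for a given τ is at least $\tau\nu_\tau/t^{1+o(1)}$. By Lemma 2, the expected gain of the round is

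$$\Omega\!\left(\frac{\Gamma}{\Delta^2\,t^{1+o(1)}\log(mM)}\right).$$

After $O(\Delta^2t^{1+o(1)}\log^2(mM))$ rounds, the expected gap is at most $1/m$. The gap is a nonnegative integer, so it is zero with probability at least $1-1/m$. Each round solves an expected $O(\Delta^2t^{o(1)})$ b-matchings. The operation count is proved in Section 2.7. □

### 2.7 Computational cost and special cases

We convert the b-matchings into one ordinary matching problem and update it between calls. Replace each edge by two vertices joined by an edge of the same weight. Consider a node with d edges and required degree b. Its $d-b$ unselected edge ends must be absorbed.

For this we use a Beneš network [4], an acyclic network of size $O(d\log d)$ in which any k inputs can be linked to any k outputs by vertex-disjoint paths. Split each network vertex z into adjacent vertices $z^-$ and $z^+$, and turn each arc $zw$ into an edge $z^+w^-$. Attach the d edge ends to the minus copies of distinct inputs. Attach $d-b$ new leaves to the plus copies of distinct outputs. All these edges have weight zero.

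A matching that covers the network and the leaves absorbs exactly $d-b$ edge ends, and any such set of ends is possible. Edge ends at unconstrained nodes may stay uncovered. A large bonus enforces the covering of all other vertices. The resulting graph has size $O(m\log m)$.

A locked potential depends only on its cell, and not on τ. The procedures above therefore change O(1) potentials per call, amortized. Each change inserts or deletes $O(\Delta)$ vertices and edges. After one such update, an optimal matching and its dual solution can be restored by O(1) searches of Edmonds' algorithm [3]. A search on $n'$ vertices and $m'$ edges takes $O(m'+n'\log n')$ operations [7]. So a call costs $O(\Delta m\log^2m)$ operations, amortized.

The first call must also produce a dual solution. Scaling [8] solves it in $O(m^{3/2}\log^{O(1)}(mM))$ operations. The operation count in Theorem 2 refers to the work after this initial b-matching, which is also all that Theorem 1 needs. The initial cost is dominated whenever $t\ge\sqrt m$.

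Theorem 1 already covers natural priors that are not log-concave. A Poisson prior whose mass at zero is multiplied by $c\ge1$ is log-concave only for $c\le2$, but it satisfies (2) for $c\le3$. The law of any sum of independent $\{0,1,2\}$-valued variables also satisfies (2). Its generating polynomial has no zero in the open right half-plane, so its Hurwitz matrix is totally nonnegative [2], and (2) expresses the nonnegativity of $2\times2$ minors.

Theorem 2 covers weighted general factors with any fixed collection of lists that never skip two consecutive values. For polynomially bounded weights it uses $n^{1+o(1)}$ b-matchings, against $O(n^2)$ in [16]. The count stays subquadratic for widths up to $n^{1/4-\varepsilon}$.

## 3 A Matching Lower Bound

We now show that leaving the class of Theorem 1 has a cost. The comparison is with finding a shortest cycle in a directed graph with m arcs and positive integer lengths. We know of no $O(m^{2-\varepsilon})$ algorithm for this problem, and one would refute the minimum weight clique hypothesis [11].

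**Theorem 3.** *Fix a rational potential ψ that is not two-step concave. The shortest directed cycle problem reduces in linear time to MAP estimation in which every potential is ψ or is concave.*

*Proof.* We first build a node with three *ports*. Its best value with j ports selected is a constant plus $g_j$, where

$$g_0=g_3=0,\qquad g_1+g_2<0.$$

If ψ has consecutive dents, choose non-dents a and b with $b-a\ge3$ and only dents between them. Otherwise (2) fails for some $b=a+3$, and we choose these a and b. To see this, note that on an interval support the cases $b=a+3$ imply all of (2). A support that is a progression of difference two contains no dents, so (2) holds there. Any other support contains some a and $a+3$ with exactly one support point between them.

Take a node with potential ψ and N edges, and attach all but three of its edges to leaves. Use concave leaf potentials to force a of the edges on and $N-b$ off. Give the other $b-a$ edges, including the three ports, the weight $-(\psi(b)-\psi(a))/(b-a)$. This gives the required values $g_j$.

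We may assume $g_1\le g_2$. Otherwise, carry out the construction for the reflected potential and then complement all edges. So $g_1<0$. Put $\theta=-\max(g_2,0)/2$. Then $g_1<2\theta$ and $g_2+2\theta\le0$.

For each vertex v of the digraph, create a port node $t_v$ and a path $v^{\rm in},a_v,b_v,v^{\rm out}$. Its edges have weight zero and its nodes have required degree one. Join two ports of $t_v$ to $a_v$ and $b_v$, each with added weight θ. Join the third port to a common hub of required degree one. An arc uv of length c becomes an edge $u^{\rm out}v^{\rm in}$ of weight $-\varepsilon c$.

A cycle of length c gives a solution of value $2\theta-\varepsilon c$. It uses all three ports at one of its vertices and the edge $a_vb_v$ at the others.

Conversely, every solution uses equally many ports at the nodes $a_v$ as at the nodes $b_v$. A port node not chosen by the hub contributes $0$, $g_1+\theta$ or $g_2+2\theta$, none of which is positive. There are three cases for the chosen node.

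- It uses only the hub port. The value is then at most $g_1$.
- It uses two ports. Some other node then uses exactly one, and the value is at most $2\theta+g_1+g_2$.
- It uses three ports. If another node uses exactly one, the value is at most $2\theta+g_1$. If not, the selected arcs form a nonempty union of cycles.

Every outcome except the last falls short of $2\theta$ by a constant depending only on ψ. Choose ε so that ε times the total arc length is below that constant. The MAP value then determines whether a cycle exists, and the length of a shortest one. □

If ψ has consecutive dents, the port node has $g_1,g_2<0$. Joining such nodes to nodes of required degree one encodes exact cover by 3-sets, as in [5]. This completes the following picture.

**Corollary 1.** *Fix a finite set of rational potentials, to be used together with arbitrary concave ones. Assume the data are polynomially bounded after clearing denominators.*

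1. *If all of them are two-step concave, MAP estimation takes time $m^{3/2+o(1)}$.*
2. *Otherwise, if all have isolated dents, it takes randomized time $m^{2+o(1)}$. Time $O(m^{2-\varepsilon})$ would imply the same bound for the shortest directed cycle.*
3. *In every other case it is NP-hard.*

## 4 Discussion

One b-matching encodes exactly the two-step concave degree priors. Priors with isolated dents and bounded width need only an almost linear number of b-matchings, and the resulting exponent in m cannot be lowered without a faster algorithm for shortest cycles.

The lower bound is conditional, and we have not implemented the algorithm. For lists of large width, or with binary edge capacities, the reduction of [16] remains the better one. It is open whether the dependence on Δ can be removed, and whether an almost linear number of b-matchings suffices for a deterministic or strongly polynomial algorithm.

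## Appendix A

*Proof of Lemma 1.* Let $\Phi(x)$ be the best score of a subgraph with degree vector x. Write $\rho(x,y)=\sum_i\rho_i(x_i,y_i)$, and let $[x,y]$ be the integer box spanned by x and y. We prove the following for all presented potentials.

*Claim. If $x\ne y$ are the only maximizers of Φ on $[x,y]$ and their value is finite, then $\rho(x,y)\le2$.*

The claim implies the lemma. If the given subgraph is not the best one with degrees x, no degree needs to change. Otherwise let y be a nearest vector in the 1-norm with $\Phi(y)>\Phi(x)$. Subtract the multiple of $\|z-x\|_1$ from $\Phi(z)$ that makes x and y tie. This term can be absorbed into the concave parts, and it leaves x and y as the only maximizers on their box.

We prove the claim by induction on the total number of dents strictly between $x_i$ and $y_i$, over all nodes i.

If there are none, we use the exchange argument of [13]. Switch one open trail between optimal subgraphs for x and y. This gives degree vectors $x+e$ and $y-e$ in the box, with $\|e\|_1=2$. Each $\psi_i$ is concave between $x_i$ and $y_i$, since only its endpoint values can be lowered. Hence

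$$\Phi(x+e)+\Phi(y-e)\ge\Phi(x)+\Phi(y).$$

Both new vectors are maximizers, so $x+e=y$ and $\rho(x,y)=2$.

Otherwise let k be a dent strictly between $x_u$ and $y_u$. Let $\Phi^\circ$ be the objective with $p_u(k)$ set to zero. Add to both objectives a small generic linear function that takes equal values at x and y. Then x and y remain the only maximizers of Φ on the box. The finite values of $\Phi^\circ$ on the slice $z_u=k$ become distinct, because no nonzero difference of two points of the slice is parallel to $y-x$.

Suppose $\Phi^\circ<\Phi(x)$ throughout the slice. Remove k from the dent set of u, together with its penalty. This preserves the two maximizers and increases $\rho(x,y)$, so induction gives the claim.

In the remaining case, let z be the unique maximizer of $\Phi^\circ$ on the slice, and reset $p_u(k)=\Phi^\circ(z)-\Phi(x)\ge0$. The maximizers on the box are now exactly x, z and y. Each of the boxes $[x,z]$ and $[z,y]$ contains just two of them and has fewer interior dents. Induction gives $\rho(x,z)\le2$ and $\rho(z,y)\le2$. The dent k is counted in $\rho(x,y)$ but in neither of these, so

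$$\rho(x,y)\le\rho(x,z)+\rho(z,y)-2\le2.\qquad\square$$
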